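# The Limits of Tuning Clone MCMC: Tight Bounds for Time-Varying Matrix Splittings

Claude

*Autonomous unpublished manuscript*

## Abstract

Clone MCMC is a parallel Gaussian sampler whose bias and convergence rate are set by a positive definite matrix splitting. We determine how much can be gained by changing the splitting at every iteration, with full knowledge of the precision matrix but independently of the trajectory. The splittings may come from any family of metric entropy $o(d^2)$ in dimension $d$, such as all block-diagonal matrices with blocks of size $o(d)$. For condition number at most $\kappa$ and $d$ large enough, reaching relative covariance bias $\delta$ while contracting the initial error by $\varepsilon$ takes, in the worst case, of the order of

$$\frac{\log\kappa}{\delta}+\sqrt{\frac\kappa\delta}+\sqrt\kappa\,\log\frac1\varepsilon$$

iterations. Multiples of the identity attain this lower bound up to a universal constant.

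## 1 Introduction

Iterative samplers are the usual way to simulate a Gaussian distribution whose precision matrix is too large to factorize. Exact samplers based on matrix splittings [3] typically need a sequential sweep or correlated noise. Hogwild [2] and clone MCMC [1] update all coordinates in parallel, at the price of an incorrect covariance; see [4] for a review. Bărbos, Caron, Giovannelli and Doucet [1] define clone MCMC for a general positive definite splitting, study a one-parameter diagonal family, and leave its tuning open.

Clone MCMC is an unadjusted Langevin algorithm preconditioned by the splitting. With a constant scalar step, its behaviour on Gaussian targets is well understood [5, 6, 7]. Decreasing steps are known to save a logarithmic factor [8], and time-dependent or learned preconditioners are studied in [9, 10]. These works analyse particular choices. The query lower bound of [11] covers every algorithm that accesses the precision matrix through matrix-vector products. Such a bound cannot detect the cost of the bias, because it also applies to Krylov samplers, whose cost is logarithmic in the accuracy.

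In this paper, we prove a lower bound for all sequences of splittings from a family of metric entropy $o(d^2)$, when the dimension $d$ is large. The splittings need not commute. They may be optimized for the target, but may not depend on the trajectory. We also give a matching schedule of scalar steps. In the worst case, coordinate-wise or block tuning therefore gains at most a constant factor over scalar tuning. To our knowledge, no such lower bound was known.

The main difficulty is that the error of a non-commuting schedule is not a polynomial in the precision matrix, so the classical Chebyshev argument does not apply. We work instead with determinants, which factor over iterations and are affine in each eigenvalue of the target.

Section 2 reviews the sampler and defines the errors. Section 3 proves the lower bound, and Section 4 constructs the matching schedule. Section 5 compares the result with other samplers. Section 6 gives an explicit hard target for diagonal splittings in moderate dimension.

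## 2 Background on matrix splitting and clone MCMC

Let $\pi=\mathcal N(\mu,J^{-1})$ on $\mathbb R^d$ and $h=J\mu$. We assume that the spectrum of $J$ lies in $[\ell,1]$, where $\ell=1/\kappa$ and $\kappa\ge2$. We write $\|A\|$ for the operator norm, $\tau(A)=d^{-1}\operatorname{tr}A$, and $\|A\|_\tau=d^{-1/2}\|A\|_F$.

For a splitting $J=M-N$ with $M$ symmetric positive definite, the transition of [1] is

$$X'=M^{-1}NX+M^{-1}Z,\qquad Z\sim\mathcal N(h,2M).\tag{1}$$

The choice studied there is $M=D+2\eta I$, where $D$ is the diagonal of $J$ and $\eta\ge0$. In the coordinates $\xi=J^{1/2}(X-\mu)$, the transition reads

$$\xi'=(I-G)\xi+\mathcal N(0,2G),\qquad G=J^{1/2}M^{-1}J^{1/2}.$$

A *schedule* is a list $(M_1,\dots,M_n)$ of such matrices. We index it backwards in time, so that $M_n$ is used first and $M_1$ last. Define

$$Q_0=I,\qquad Q_k=Q_{k-1}(I-G_k),\qquad V=\sum_{k=1}^nQ_{k-1}G_k^2Q_{k-1}^{\mathsf T}.$$

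The accumulated noise has covariance $2\sum_kQ_{k-1}G_kQ_{k-1}^{\mathsf T}$. Substituting $2G=I-(I-G)^2+G^2$ and telescoping gives

$$\xi^{(n)}\mid\xi^{(0)}\sim\mathcal N\big(Q_n\xi^{(0)},\;I+V-Q_nQ_n^{\mathsf T}\big).$$

Thus $Q_n$ measures the memory of the initial state. The matrix $V\succeq0$ is the relative bias: a chain started from $\pi$ ends with covariance $I+V$ in these coordinates.

Throughout, $\delta,\varepsilon\in(0,1/20]$. A schedule is *accurate* if $\|V\|\le\delta$ and $\|Q_n\|\le\varepsilon$. It is *accurate on average* if it meets the weaker conditions $\tau(V)\le\delta$ and $\|Q_n\|_\tau\le\varepsilon$.

Some restriction on the splittings is necessary. The choice $M=J/\delta$ is accurate after $\lceil\delta^{-1}\log(1/\varepsilon)\rceil$ steps for every $\kappa$, but each step is as hard as the original problem.

**Definition.** A sequence $(\mathcal M_d)$ of sets of positive definite $d\times d$ matrices has *low complexity* if, for every $\beta>0$, the set $\{(I+M)^{-1}:M\in\mathcal M_d\}$ has a $\beta$-net for $\|\cdot\|_\tau$ with $e^{o(d^2)}$ elements.

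Two examples cover the usual inexpensive splittings.

- All positive definite matrices that are block diagonal for some partition into blocks of size at most $b_d=o(d)$, with no bound on the entries. There are at most $d^d$ partitions. For each, $(I+M)^{-1}$ lies in the unit ball of a space of dimension at most $db_d$.
- All positive definite $M$ such that $M$ or $M^{-1}$ equals $A+CC^{\mathsf T}$, where the $d\times d$ matrices $A,C$ have $o(d^2/\log d)$ nonzero entries, in arbitrary positions and bounded by a fixed power of $d$. This includes sparse, incomplete Cholesky and diagonal-plus-low-rank forms of that size. To obtain a net, take one representative from each cell of a grid of polynomially small mesh. Then use that $M\mapsto(I+M)^{-1}=I-(I+M^{-1})^{-1}$ is 1-Lipschitz in both $M$ and $M^{-1}$.

## 3 A lower bound for time-varying splittings

Set

$$n_*=\frac{\log\kappa}{\delta}+\sqrt{\frac\kappa\delta}+\sqrt\kappa\,\log\frac1\varepsilon .$$

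In the following theorem the target is fixed before the schedule, which may therefore depend on it arbitrarily.

**Theorem 1.** *Let $(\mathcal M_d)$ have low complexity, and fix $\kappa\ge2$ and $\delta,\varepsilon\in(0,1/20]$. For every sufficiently large $d$, there is a precision matrix $J$ with spectrum in $[1/\kappa,1]$ for which every schedule in $\mathcal M_d$ that is accurate on average has length $n\ge10^{-6}n_*$.*

The proof uses two deterministic lemmas and two lemmas on random targets.

### 3.1 Small bias requires many steps at each scale

The first lemma says that each direction needs about $1/\alpha$ steps of size about $\alpha$, where $\alpha$ bounds its bias.

**Lemma 1.** *Let $0<\alpha\le1$, and let $u$ be a unit vector with $u^{\mathsf T}Vu\le\alpha$ and $u^{\mathsf T}Q_nu\le1/2$. Put $s_k=u^{\mathsf T}G_k(\alpha I+G_k)^{-1}u\in(0,1)$. Then*

$$\sum_ks_k\ge\frac1{8\alpha},\qquad\sum_ks_k(1-s_k)\ge\frac1{2304\,\alpha}.$$

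*Proof.* Let $u_k=Q_k^{\mathsf T}u=(I-G_k)u_{k-1}$, and set

$$v_k=\|G_ku_{k-1}\|^2,\qquad e_k=u_{k-1}^{\mathsf T}G_ku_{k-1},\qquad p_k=u^{\mathsf T}G_ku_{k-1}.$$

We have $\sum v_k=u^{\mathsf T}Vu\le\alpha$ and $\|u_k\|^2=\|u_{k-1}\|^2-2e_k+v_k$. Hence $\|u_k\|^2\le2$ and $\sum e_k\le1$.

Let $m$ be the first index with $u^{\mathsf T}u_m\le1/2$, so that $\sum_{k\le m}p_k\ge1/2$. Cauchy–Schwarz gives $p_k^2\le s_k(\alpha e_k+v_k)$. For every set $\mathcal I$ of indices, it follows that

$$\Big(\sum_{k\in\mathcal I}|p_k|\Big)^2\le2\alpha\sum_{k\in\mathcal I}s_k.\tag{2}$$

This proves the first claim.

For $k\le m$, Cauchy–Schwarz also gives

$$\tfrac14<(u^{\mathsf T}u_{k-1})^2\le(1-s_k)\big(\|u_{k-1}\|^2+e_k/\alpha\big).$$

If $1-s_k<1/72$, then $e_k>16\alpha$. There are at most $1/(16\alpha)$ such indices. Since $p_k^2\le v_k$, they contribute at most $1/4$ to $\sum_{k\le m}p_k$. By (2), the other indices $k\le m$ satisfy $\sum s_k\ge1/(32\alpha)$, and each has $1-s_k\ge1/72$. □

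When $Ju=\lambda u$, the quantities in the lemma become

$$s_k=\lambda\,u^{\mathsf T}(\alpha M_k+J)^{-1}u\;\le\;\frac\lambda\ell\;u^{\mathsf T}x(M_k+xI)^{-1}u,\qquad x=\frac\ell\alpha,\tag{3}$$

where the inequality follows from $J\succeq\ell I$.

### 3.2 Stability limits the number of long steps

For a splitting $M$, write

$$H=M^{-1},\qquad B=(I+M)^{-1},\qquad F=I-B-BJ.$$

Then $I-HJ=(I+H)F$ and $\|F\|\le2$. For $\ell\le x\le1/2$, let $\varphi(t)=\frac12\log(1+\ell t)+\frac12\log(1+xt)$. For $t\ge0$,

$$\varphi(t)\ge\log(1+t)-\log\kappa,\qquad\varphi(t)\ge\frac12\,\frac{xt}{1+xt}.\tag{4}$$

A splitting tuned to $J$ can make $F$ singular, and $H$ can be arbitrarily large. We therefore need a determinant bound that tolerates low-rank corrections and does not involve $\|H\|$.

We use three standard inequalities for singular values $\sigma_1\ge\sigma_2\ge\cdots$ [12, Chapter 3]:

- (Weyl) $\sigma_{r+j}(A')\le\sigma_j(A)$ if $\operatorname{rank}(A-A')\le r$;
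- (Horn) $\prod_{j\le r}\sigma_j(AA')\le\prod_{j\le r}\sigma_j(A)\sigma_j(A')$;
- (Mirsky) $\sum_j(\sigma_j(A)-\sigma_j(A'))^2\le\|A-A'\|_F^2$.

**Lemma 2.** *Let $\ell\le x\le1/2$ and $\|Q_n\|_\tau\le\varepsilon$. Suppose there are matrices $\widetilde F_k$ of norm at most 2 such that*

$$r:=\sum_k\operatorname{rank}(\widetilde F_k-F_k)\le\frac{d\sqrt x}{4\log\kappa},\qquad\frac1d\log\big|\det\big((I+H_k)\widetilde F_k\big)\big|\ge\tau(\varphi(H_k))-10\sqrt x$$

*for every $k$. Then*

$$\frac12\sum_k\tau\big(x(M_k+xI)^{-1}\big)+\frac14\log\frac1\varepsilon\le11\,n\sqrt x.\tag{5}$$

*Proof.* We have $Q_n=J^{1/2}(I+H_1)F_1\cdots(I+H_n)F_nJ^{-1/2}$. Let $\widetilde Q$ be the same product with $\widetilde F_k$ in place of $F_k$. Then $\operatorname{rank}(\widetilde Q-Q_n)\le r\le d/2$. By Weyl's inequality and the arithmetic–geometric mean inequality,

$$\prod_{j>r}\sigma_j(\widetilde Q)\le\Big(\frac{\|Q_n\|_F^2}{d-r}\Big)^{(d-r)/2}\le(2\varepsilon^2)^{(d-r)/2}\le\varepsilon^{d/4}.$$

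Let $t_{k1}\ge\dots\ge t_{kd}$ be the eigenvalues of $H_k$. Horn's inequality and (4) give

$$\sum_{j\le r}\log\sigma_j(\widetilde Q)\le\frac r2\log\kappa+nr\log2+\sum_k\sum_{j\le r}\log(1+t_{kj})\le3nr\log\kappa+\sum_k\sum_{j\le r}\varphi(t_{kj}).$$

By hypothesis, $\log|\det\widetilde Q|\ge\sum_{k,j}\varphi(t_{kj})-10nd\sqrt x$. When we compare these bounds, the $r$ largest eigenvalues of each $H_k$ cancel:

$$\sum_k\sum_{j>r}\varphi(t_{kj})+\frac d4\log\frac1\varepsilon\le10nd\sqrt x+3nr\log\kappa .$$

By (4), $\sum_{j>r}\varphi(t_{kj})\ge\frac12\operatorname{tr}\big(x(M_k+xI)^{-1}\big)-\frac r2$. The terms involving $r$ total at most $4nr\log\kappa\le nd\sqrt x$. Dividing by $d$ gives (5). □

### 3.3 Random precision matrices

For $\ell\le x\le1/2$, define $a,b,K,\rho$ by

$$a+2b=\frac1{\ell+x},\qquad a-2b=\frac1{1+x},\qquad K=\frac{1+x}{\ell+x},\qquad\rho=\frac{\sqrt K+1}{\sqrt K-1}.\tag{6}$$

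Then $a=b(\rho+\rho^{-1})$. For $|z|=1$, this gives

$$Y(z):=a+b(z+z^{-1})=\frac b\rho\,|\rho+z|^2.\tag{7}$$

Since $K\ge3/2$ and $K^{-1}\le2x$,

$$\log\rho=2\operatorname{artanh}K^{-1/2}\le\frac{2K^{-1/2}}{1-K^{-1}}\le9\sqrt x.\tag{8}$$

Let $\nu_x$ be the law of $1/Y(z)-x$ for $z$ uniform on the unit circle. It is the harmonic measure of $[\ell,1]$ seen from $-x$. Potential theory is a classical tool for polynomial iterations [13]. We apply it to one eigenvalue at a time, in the spirit of Herman's subharmonicity argument [14].

**Lemma 3.** *Let $J=\sum_j\lambda_jo_jo_j^{\mathsf T}$, where $(o_j)$ is a fixed orthonormal basis and the $\lambda_j$ are independent with law $\frac12\nu_\ell+\frac12\nu_x$. For every fixed $H\succ0$,*

$$\frac1d\,\mathbb E\log|\det(I-HJ)|\ge\tau(\varphi(H))-9\sqrt x.$$

*Proof.* Let $P$ be an affine function with slope $P'$, and let $\lambda=1/Y-x$. Then $P(\lambda)=(P(-x)Y+P')/Y$. The numerator multiplied by $z$ is a polynomial in $z$ with constant term $bP(-x)$. By Jensen's formula, its mean log-modulus on the circle is at least $\log|bP(-x)|$. Also $\mathbb E\log Y=\log(b\rho)$ by (7). With (8), we obtain

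$$\int\log|P|\,d\nu_x\ge\log|P(-x)|-9\sqrt x.\tag{9}$$

Toss a fair coin for each $j$ to decide whether $\lambda_j$ has law $\nu_\ell$ or $\nu_x$. Let $\Pi$ project onto the span of the $o_j$ of the second kind. The determinant is affine in each $\lambda_j$, so we may apply (9), with parameter $\ell$ or $x$, to each variable in turn:

$$\mathbb E\big[\log|\det(I-HJ)|\bigm|\Pi\big]\ge\log\det\big(I+\ell H+(x-\ell)H\Pi\big)-9d\sqrt x.$$

The determinant on the right equals $\det(I+\ell H)\det(I+\Pi A\Pi)$, where $A=(x-\ell)(I+\ell H)^{-1}H\succeq0$. Concavity of the logarithm, applied in an eigenbasis of the compression of $A$ to the range of $\Pi$, gives

$$\log\det(I+\Pi A\Pi)\ge\operatorname{tr}\big(\Pi\log(I+A)\big).$$

The result follows from $\mathbb E\Pi=I/2$ and $I+A=(I+\ell H)^{-1}(I+xH)$. □

The next lemma passes from a fixed splitting to one chosen after seeing $J$. Let $J=O\Lambda O^{\mathsf T}$, where $O$ is Haar distributed on $SO(d)$ with columns $o_j$. The diagonal entries $\lambda_j$ of $\Lambda$ are independent of $O$ and i.i.d. from a fixed law on $[\ell,1]$.

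**Lemma 4.** *Let $(\mathcal M_d)$ have low complexity. Suppose $f(M,O,\Lambda)$ is $C_0$-Lipschitz for $\|\cdot\|_\tau$ in each of $(I+M)^{-1}$, $O$ and $\Lambda$, with $C_0$ independent of $d$. Suppose also that $f$ is unchanged by permutations of the pairs $(o_j,\lambda_j)$ and by sign changes of the $o_j$. Then $\sup_{M\in\mathcal M_d}|f-\mathbb Ef|\to0$ in probability as $d\to\infty$.*

*Proof.* A function on $SO(d)$ that is $L$-Lipschitz for $\|\cdot\|_F$ deviates from its mean by more than $\beta$ with probability at most $2e^{-cd\beta^2/L^2}$, where $c>0$ is universal [15, Chapter 5]. Condition on $\Lambda$ and apply this with $L=C_0/\sqrt d$. Let $\bar f(M,\Lambda)$ be the mean over $O$. A union bound over a $\beta$-net shows that $\sup_M|f-\bar f|\le(1+2C_0)\beta$ with probability tending to one.

The function $\bar f$ is symmetric in the $\lambda_j$. If $\Lambda'$ is an independent copy and arrows denote sorting, then

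$$\sup_M|\bar f-\mathbb Ef|\le C_0\,\mathbb E\big[\|\Lambda^\downarrow-\Lambda'^\downarrow\|_\tau\bigm|\Lambda\big].$$

The square of this norm is at most the $L^1[0,1]$ distance between the two empirical distribution functions. That distance has mean at most $d^{-1/2}$. □

### 3.4 Proof of Theorem 1

Put $\alpha=20\delta\le1$, and consider a schedule that is accurate on average. Call $o_j$ *good* if it satisfies the hypotheses of Lemma 1. By Markov's inequality, the number of eigenvectors that are not good is at most $d/20+4\varepsilon^2d\le0.06d$.

We show that $n$ is at least $10^{-5}$ times the largest of the three terms of $n_*$. The law of the eigenvalues depends on which term this is. We may assume $n\le n_*$.

*The first term.* Take $\log\lambda_j$ uniform on $[-\log\kappa,0]$, and define

$$R=(\alpha M+J)^{-1},\qquad s^{(j)}=\lambda_jo_j^{\mathsf T}Ro_j,\qquad f=\frac1d\sum_js^{(j)}(1-s^{(j)}).$$

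We average over one eigenvalue, as in Wegner's estimate [16]. By the Sherman–Morrison formula, $s^{(j)}=\lambda_jw/(1+\lambda_jw)$, where $w>0$ does not depend on $\lambda_j$. Thus

$$s^{(j)}(1-s^{(j)})=\frac{\partial s^{(j)}}{\partial\log\lambda_j}.$$

Integrating gives $\mathbb Ef\le1/\log\kappa$ for every fixed $M$.

We check the Lipschitz condition of Lemma 4. The $s^{(j)}$ are the diagonal entries of $\Lambda O^{\mathsf T}RO$, and $\|R\|\le\kappa$. Moreover,

$$R-R'=\alpha RB^{-1}(B-B')B'^{-1}R'+R(J'-J)R',\qquad\|\alpha RB^{-1}\|=\|I+R(\alpha I-J)\|\le1+\kappa.$$

So $f$ has a Lipschitz constant depending only on $\kappa$ and $\alpha$. With probability tending to one, $f\le2/\log\kappa$ for all $M\in\mathcal M_d$. Summing the second bound of Lemma 1 over the good eigenvectors gives

$$\frac{2n}{\log\kappa}\ge\frac{0.94}{2304\,\alpha},\qquad\text{hence}\qquad n\ge10^{-5}\,\frac{\log\kappa}{\delta}.$$

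*A uniform form of (5).* Fix $x\in[\ell,1/2]$ and draw the eigenvalues as in Lemma 3. Choose $\omega\in(0,1)$ so small that

$$n_*\,\frac{\log\kappa+11}{\log(1/\omega)}\le\frac{\sqrt x}{4\log\kappa}.$$

Obtain $\widetilde F$ from $F$ by raising every singular value below $\omega$ to $\omega$, and now let

$$f=\frac1d\log|\det\widetilde F|=\frac1d\sum_j\log\max\{\sigma_j(F),\omega\}.$$

By Mirsky's inequality, Lemma 4 applies with $C_0=2/\omega$. Since $|\det\widetilde F|\ge|\det F|$, Lemma 3 bounds $\mathbb Ef$ from below. With probability tending to one, every $M\in\mathcal M_d$ therefore satisfies

$$f\ge\tau(\varphi(H))-\tau(\log(I+H))-10\sqrt x.\tag{10}$$

This is the determinant hypothesis of Lemma 2.

By (4) and (10), $f\ge-\log\kappa-10$. If $m$ singular values were raised, then $f\le\log2-(m/d)\log(1/\omega)$. Hence

$$\operatorname{rank}(\widetilde F-F)\le d\,\frac{\log\kappa+11}{\log(1/\omega)},$$

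and the rank hypothesis follows from the choice of $\omega$. On this event, (5) holds for all schedules under consideration.

*The third term.* Taking $x=\ell$ in (5) gives $n\ge\sqrt\kappa\log(1/\varepsilon)/44$.

*The second term.* If $\kappa\alpha<2$, then $\sqrt{\kappa/\delta}<\delta^{-1}\log2$, so this term is not the largest. Otherwise take $x=\ell/\alpha\in[\ell,1/2]$.

Under $\nu_\ell$, we have $Y\ge a\ge1/(4\ell)$ with probability $1/2$, and then $\lambda\le3\ell$. With probability tending to one, at least $d/5$ eigenvalues are thus at most $3\ell$. At least $d/10$ of the corresponding eigenvectors are good. Summing the first bound of Lemma 1 over them and using (3), we get

$$3\sum_k\tau\big(x(M_k+xI)^{-1}\big)\ge\frac1{80\alpha}.$$

Now (5) gives $n\ge\sqrt{\kappa/\alpha}/5280\ge10^{-5}\sqrt{\kappa/\delta}$.

In each case, the required event concerns only $J$ and has probability tending to one. Any $J$ in it proves the theorem. □

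## 4 An optimal schedule

We now show that Theorem 1 is tight, even for the stronger notion of accuracy.

**Theorem 2.** *For $\kappa\ge2$ and $\delta,\varepsilon\in(0,1/20]$, there is a schedule $M_k=\gamma_k^{-1}I$ of length $O(n_*)$ that is accurate in every dimension, for every $J$ with spectrum in $[1/\kappa,1]$. The implied constant is universal.*

When $D$ is a multiple of the identity, this is the splitting $D+2\eta_kI$ of [1], with $\eta_k$ allowed to be negative as long as $M_k\succ0$. Only the final state is used as a sample, and we assume exact arithmetic.

The building block is classical. Chebyshev steps go back to Young [17], and their recursive ordering to Lebedev and Finogenov [18]; see also [19]. Stabilized Langevin integrators [20] likewise cover a time $\Gamma$ with about $\sqrt\Gamma$ gradient evaluations.

**Lemma 5.** *For every $\Gamma>0$, there is a list of at most $1+4\sqrt\Gamma$ positive steps $\gamma_i$, with sum $\Gamma$, that has the following properties for $\lambda\in[0,1]$. Every partial product $\prod_{i\le k}(1-\gamma_i\lambda)$ lies in $[-1,1]$, and the full product lies in $[0,(1+\Gamma\lambda)^{-1}]$.*

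*Proof.* For $\gamma\ge1$, put $\gamma^\pm=2\gamma\pm2\sqrt{\gamma^2-\gamma}$. Then $1\le\gamma^-\le2\le\gamma^+$ and

$$(1-\gamma^-\lambda)(1-\gamma^+\lambda)=1-4\gamma\lambda(1-\lambda).$$

Let $W_0$ be the empty list. Form $W_{m+1}$ by replacing each $\gamma$ in $W_m$ with the pair $(\gamma^-,\gamma^+)$ and placing a step $1$ in front. Then $W_m$ has length $2^m-1$ and sum $S_m=(4^m-1)/3$.

A nonempty partial product of $W_{m+1}$ is $1-\lambda$ times a partial product of $W_m$ at $4\lambda(1-\lambda)\in[0,1]$, possibly times one factor $1-\gamma^-\lambda$. By induction, it lies in $[-1,1]$. Also by induction, the full product is nonnegative and at most

$$\frac{1-\lambda}{1+4S_m\lambda(1-\lambda)}\le\frac1{1+(1+4S_m)\lambda}=\frac1{1+S_{m+1}\lambda}.$$

Take the least $m$ with $S_m\ge\Gamma$ and multiply the steps by $\Gamma/S_m\le1$. The bound on the length follows from $4^{m-1}<1+3\Gamma$. □

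*Proof of Theorem 2.* Put $\theta=\delta/7$ and

$$\Gamma_1=\theta,\qquad\Gamma_{j+1}=\min\{\kappa,\;\Gamma_j(1+\theta+\Gamma_j/\kappa)\}.$$

Stop once $\lceil\log_2(1/\varepsilon)\rceil$ terms equal $\kappa$, and concatenate the corresponding lists from Lemma 5. Because schedules are indexed backwards, the chain runs the longest blocks first.

Fix an eigenvalue $\lambda\in[\ell,1]$. Each block with $\Gamma_j=\kappa$ contracts by at least $1/2$, and no block expands. Hence $\|Q_n\|\le\varepsilon$.

Let $y_j=\Gamma_j\lambda$. The squares of the steps in block $j$ sum to at most $\Gamma_j^2$, so the corresponding eigenvalue of $V$ is at most

$$\sum_jy_j^2\prod_{i<j}(1+y_i)^{-2}.\tag{11}$$

Set $\psi(y)=y^2+4y+2\theta$. We have $y_{j+1}\le3y_j$ and $y_{j+1}\le y_j(1+\theta+y_j)$. Therefore

$$\psi(y_{j+1})\le(3y_j^2+4y_j)(1+\theta+y_j)+2\theta\le(4y_j+2\theta)(1+y_j)^2.$$

Equivalently, $y_j^2\le\psi(y_j)-(1+y_j)^{-2}\psi(y_{j+1})$. So (11) telescopes to at most $\psi(y_1)\le7\theta=\delta$.

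It remains to count the steps.

- The terms $\Gamma_j\le\theta\kappa$ grow by a factor of at least $1+\theta$. There are $O(\theta^{-1}\log\kappa)$ of them, and their square roots sum to $O(\sqrt{\kappa/\theta})$.
- For $i\ge0$, consecutive terms in $[2^{-i-1}\kappa,2^{-i}\kappa)$ differ by at least $4^{-i-1}\kappa$, so there are at most $2^{i+1}$ of them. Summing over $2^i<1/\theta$, the terms with $\theta\kappa<\Gamma_j<\kappa$ cost $O(1/\theta+\sqrt{\kappa/\theta})$ steps.
- The terms equal to $\kappa$ cost $O(\sqrt\kappa\log(1/\varepsilon))$ steps.

The total is $O(n_*)$. □

## 5 Comparison with constant steps and other samplers

Consider a constant splitting $M=\gamma^{-1}I$ and a target whose eigenvalues include $1$ and $1/\kappa$. At $\lambda=1$, the bias is $\gamma(1-(1-\gamma)^{2n})/(2-\gamma)$, so accuracy forces $\gamma\le3\delta$. Contraction at $\lambda=1/\kappa$ then requires

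$$n\ge\frac{\kappa}{4\delta}\log\frac1\varepsilon .$$

For example, take $\varepsilon$ fixed and $\delta=1/\kappa$. A constant step needs of the order of $\kappa^2$ iterations, whereas Theorem 2 needs $O(\kappa\log\kappa)$. By Theorem 1, no low-complexity family can remove even the logarithm on all high-dimensional targets.

The lower bound is specific to the transition (1), in which the splitting determines the noise. Chebyshev and Krylov approximations of $J^{-1/2}$ need about $\sqrt\kappa$ matrix-vector products, up to logarithmic factors [4, 11]. The Leimkuhler–Matthews scheme [21] removes the stationary Gaussian bias by correlating the noise of successive iterations. Theorem 1 shows that tuning a low-complexity splitting cannot reproduce this logarithmic dependence on $1/\delta$. It does not cover preconditioners that use all the entries of a dense $J$, such as polynomials in $J$.

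## 6 Application to a circulant precision matrix

The targets in Theorem 1 are random, and the dimension needed in the proof can be very large. For diagonal splittings and the operator-norm criterion, the term $\sqrt{\kappa/\delta}$ already appears for an explicit target of moderate size.

Assume $\kappa\delta\ge2$, put $x=1/(\kappa\delta)$, and take $a,b$ from (6). With $U$ the cyclic shift on $\mathbb R^d$, define

$$T=aI+b(U+U^{\mathsf T}),\qquad J=T^{-1}-xI.\tag{12}$$

The spectrum of $J$ lies in $[\ell,1]$, and the constant vector has eigenvalue $\ell$.

**Theorem 3.** *Let $\delta,\varepsilon\in(0,1/20]$, $\kappa\ge2/\delta$ and $d\ge\kappa\log\kappa$. Every accurate schedule of diagonal splittings for the target (12) has length $n\ge\sqrt{\kappa/\delta}/176$.*

*Proof.* Let $T_+=T$, and obtain $T_-$ by changing the signs of the two corner entries. The eigenvalues of $T_\pm$ are the $Y(z)$ with $z^d=\pm1$. Hence $J_\pm=T_\pm^{-1}-xI$ has spectrum in $[\ell,1]$ and differs from $J$ by rank at most two. By (7),

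$$\det T_\pm=(b/\rho)^d\,|(-\rho)^d\mp1|^2\le4(b\rho)^d.$$

For diagonal $H\succ0$, we have $I-HJ_\pm=A_\pm T_\pm^{-1}$, where $A_\pm=(I+xH)T_\pm-H$ is cyclic tridiagonal. In the expansion of $\det A_\pm$, only the two rotations use exactly one corner entry. Therefore

$$|\det A_+-\det A_-|=4b^d\det(I+xH).$$

For one of the two signs, it follows that $|\det(I-HJ_\pm)|\ge\frac12\rho^{-d}\det(I+xH)$.

Choose this sign separately for each $k$, and set $\widetilde F_k=I-B_k-B_kJ_\pm$. The determinant hypothesis of Lemma 2 holds by (8), because $\varphi(t)\le\log(1+xt)$ and $d\sqrt x\ge\log2$. We may assume $n\le\sqrt{\kappa/\delta}/8$. Then $r\le2n\le\kappa\sqrt x/4\le d\sqrt x/(4\log\kappa)$, so (5) holds.

Apply Lemma 1 and (3) with $\alpha=\delta$ and $u=d^{-1/2}(1,\dots,1)^{\mathsf T}$. Since $M_k$ is diagonal,

$$\sum_k\tau\big(x(M_k+xI)^{-1}\big)\ge\sum_ks_k\ge\frac1{8\delta}.$$

With (5), this gives $11n/\sqrt{\kappa\delta}\ge1/(16\delta)$. □

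All our hard targets have dense precision matrices. Whether the same bounds hold for sparse targets, or for splittings that depend on the trajectory, remains open.
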